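# Local Composite Quantile Regression with Mixed Data: A Short Proof of Asymptotic Normality and a Corrected Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained derivation of the asymptotic bias, variance, and normality of the local linear composite quantile regression estimator with categorical and continuous covariates, the subject of Theorem 2 of Huang and Lin (2018). The setting is an interior point, symmetric errors independent of the covariates, and nonrandom bandwidths with $h\to0$, $\lambda\to0$, and $nh^p\to\infty$. A symmetric centering cancels the effect of heteroscedasticity exactly, and the values of the score at finitely many points locate the estimator. No expansion of the loss and no convexity lemma is needed. The original statement requires correction: its categorical bias coefficient is wrong in general, and centering at the leading bias terms needs a bandwidth restriction, for which $\sqrt{nh^p}(h^2+\lambda)=O(1)$ suffices. We prove the corrected theorem and give a counterexample for each point.

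**Keywords:** Composite Quantile Regression, Categorical Covariates, Subgradient, Asymptotic Normality.
**JEL Classifications:** C14; C21.

## 1 Introduction

Kernel regression accommodates categorical covariates by giving a small weight to observations from neighboring categories; see Racine and Li (2004). Composite quantile regression (CQR), due to Zou and Yuan (2008), pools several check losses to gain efficiency under non-normal errors, and Kai, Li, and Zou (2010) develop its local version. Huang and Lin (2018), henceforth HL, combine the two ideas in the model

$$Y_i=g(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $X_i=(X_i^c,X_i^d)$ has a continuous and a categorical part. Their main result on the estimator, Theorem 2, states its asymptotic bias, variance, and normal limit. Single quantiles with such data are studied by Li and Racine (2008) and Li, Li, and Li (2021).

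HL follow the proof of Kai, Li, and Zou (2010). They expand the loss with the identity of Knight (1998), compute the mean and variance of an integral remainder, and invoke the convexity lemma of Pollard (1991). They then compare two score vectors and cancel terms of order $h$ to reach a bias of order $h^2$. The most economical form of this method that we know is the Basic Corollary of Hjort and Pollard (1993). It still rests on a quadratic expansion of the loss, a passage from pointwise to uniform convergence, and a lemma on nearness of minimizers. The cancellation in the bias must be done separately.

In this paper, we replace these steps with two observations. First, if the intercepts are centered at the quantiles of a suitable symmetric mixture, the terms of order $h$ cancel identically, and the mean value theorem gives the bias. Second, the limiting Hessian is diagonal, so the score at the $2m$ face centers of a cube in $\mathbb R^m$ confines every minimizer. The only probabilistic tools for the limit theorem are Chebyshev's inequality and the Lindeberg theorem. Adding Hoeffding's inequality yields the conditional moments of the estimator itself, which HL do not obtain.

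Several ingredients are borrowed. In one dimension, our localization is the textbook argument for sample quantiles (Serfling (1980, Section 2.3)). Testing a monotone map at nearby points goes back to Minty (1962). Monotone scores and subgradients are used in asymptotic statistics by Jurečková (1977), Brown (1985), Ritov (1987), Niemiro (1992), and Brunel (2025). Our Lemma 2 is a finite, score-based counterpart of Lemma 2 of Hjort and Pollard (1993). Chiang, Galvao, Wei, and Wu (2026) also evaluate a quantile score at finitely many points, in order to expand the loss before passing to uniform convergence. Rounding to a lattice is Le Cam's device (van der Vaart (1998, Section 5.7)), and Guerre and Sabbah (2012) define the bias through the population minimizer. We have not seen the mixture centering elsewhere.

Section 2 states the results. Section 3 explains the corrections to HL's statement, and Section 4 concludes. All proofs are in the two appendices. Our comments on HL refer to the 2018 working paper; we have not checked them against the journal version, Huang and Lin (2021).

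## 2 Asymptotics of the Local CQR Smoother with Mixed Data

Let $X_i^c\in\mathbb R^p$, let $X_i^d$ be a vector with finitely many possible values, called categories, and let $f$ be the joint density of $X_i$. Fix $x=(x^c,x^d)$. For a category $\tilde x^d$, write $\tilde x=(x^c,\tilde x^d)$, and let $d(\tilde x^d)$ count the components in which $\tilde x^d$ and $x^d$ differ. With $W(z)=\prod_{j=1}^pw(z_j)$ and $0^0=1$, put

$$N=nh^p,\qquad Z_i=\frac{X_i^c-x^c}{h},\qquad \omega_i=\frac{W(Z_i)\,\lambda^{d(X_i^d)}}{N}.$$

Fix levels $0<\tau_1<\dots<\tau_q<1$ with $\tau_k+\tau_{q+1-k}=1$, such as the usual $\tau_k=k/(q+1)$. Let $\rho_\tau(y)=y(\tau-1\{y<0\})$, and let $(\hat a_1,\dots,\hat a_q,\hat b)$ be any measurable minimizer of

$$L=\sum_{i=1}^n\sum_{k=1}^q\omega_i\,\rho_{\tau_k}\big(Y_i-a_k-b^T(X_i^c-x^c)\big).\tag{2}$$

The estimator is $\hat g(x)=q^{-1}\sum_k\hat a_k$.

**Assumption 1.** The pairs $(X_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i$ is independent of $X_i$.

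**Assumption 2.** In each category, $f$, $g$, and $\sigma$ are continuous at $x^c$. Also, $\sigma>0$, $f(x)>0$, and $g(\cdot,x^d)$ is twice differentiable at $x^c$, with gradient $\beta(x)$ and Hessian $g''(x)$.

**Assumption 3.** The kernel $w$ is a bounded, symmetric probability density with compact support.

**Assumption 4.** The error has variance one, distribution function $F$, and a symmetric, continuous, positive density $f_\varepsilon$.

**Assumption 5.** The bandwidths $h>0$ and $\lambda\ge0$ are nonrandom, with $h\to0$, $\lambda\to0$, and $N\to\infty$.

**Remark 1.** These conditions follow from those of HL together with conventions that their proof uses without listing. The conventions are independence of error and covariates, an interior point, $\sigma>0$, a kernel that is a density, symmetric levels $\tau_k$, and Assumption 5. HL assume two derivatives of $f$ and $\sigma^2$, and we need none.

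Let $c_k=F^{-1}(\tau_k)$, $\mu_2=\int y^2w(y)\,dy$, and $\nu_0=\int W^2(z)\,dz$. Define

$$V=\frac{\sigma^2(x)}{f(x)}\nu_0R_1(q),\qquad R_1(q)=\frac1{q^2}\sum_{k,k'}\frac{\tau_k\wedge\tau_{k'}-\tau_k\tau_{k'}}{f_\varepsilon(c_k)f_\varepsilon(c_{k'})},\qquad B_1=\frac{\mu_2}{2}\operatorname{tr}g''(x),$$

$$B_2=\sum_{d(\tilde x^d)=1}\frac{\sigma(x)f(\tilde x)}{f(x)}\cdot\frac1q\sum_{k=1}^q\frac1{f_\varepsilon(c_k)}\left[\tau_k-F\Big(\frac{\sigma(x)c_k+g(x)-g(\tilde x)}{\sigma(\tilde x)}\Big)\right].\tag{3}$$

We now choose the centering. Write $X=(X_1,\dots,X_n)$, $\sigma_i=\sigma(X_i)$, and $r_i=g(X_i)-g(x)-\beta(x)^T(X_i^c-x^c)$. When $\sum_i\omega_i>0$, let $s_k$ be the unique solution of

$$\sum_i\omega_i\big[F(s_k/\sigma_i)-\tau_k\big]=0.\tag{4}$$

Thus $s_k$ is the $\tau_k$-quantile of the weighted mixture of the laws of $\sigma_i\varepsilon_i$. Change parameters to $\theta=(u_1,\dots,u_q,v^T)^T\in\mathbb R^m$, $m=q+p$, by

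$$a_k=g(x)+s_k+u_k,\qquad b=\beta(x)+v/h,$$

and let $\hat\theta$ be the chosen minimizer in these coordinates. Define vectors $z_{ik}$ and $\ell$ by $z_{ik}^T\theta=u_k+v^TZ_i$ and $\ell^T\theta=q^{-1}\sum_ku_k$. The score and its conditional mean are

$$\Psi(\theta)=\sum_{i,k}\omega_iz_{ik}\big[1\{\varepsilon_i\le y_{ik}(\theta)\}-\tau_k\big],\qquad\psi(\theta)=\mathbb E[\Psi(\theta)\mid X],$$

where $y_{ik}(\theta)=(s_k+z_{ik}^T\theta-r_i)/\sigma_i$. The first proposition holds in finite samples.

**Proposition 1.** *Under Assumptions 1 to 4, if $\sum_i\omega_i>0$, then $\hat g(x)-g(x)=\ell^T\hat\theta$ and, for every $\theta$,*

$$\Psi(\theta)^T(\hat\theta-\theta)\le0,\tag{5}$$

$$\psi(\theta)=\sum_{i,k}\omega_iz_{ik}\left[F\Big(\frac{s_k+z_{ik}^T\theta-r_i}{\sigma_i}\Big)-F\Big(\frac{s_k}{\sigma_i}\Big)\right].\tag{6}$$

*Proof.* See Appendix B. □

The two arguments of $F$ in Equation (6) have the same denominator. This is why the difference $\sigma(X_i)-\sigma(x)$ never has to be expanded.

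Call a nonrandom sequence of designs $X$ *regular* if

$$\frac1N\sum_i\phi(Z_i)1\{X_i^d=\tilde x^d\}\to f(\tilde x)\int\phi(z)\,dz\tag{7}$$

for each category and each of the finitely many functions $\phi=W,\ z_jW,\ z_jz_lW,\ W^2$. Lemma 1 in Appendix A reduces the random design to this case. Let

$$S=\frac{f(x)}{\sigma(x)}\operatorname{diag}\Big(f_\varepsilon(c_1),\dots,f_\varepsilon(c_q),\ \mu_2\sum_kf_\varepsilon(c_k)\,I_p\Big).$$

**Proposition 2.** *Under Assumptions 1 to 5, along a regular sequence of designs, $\psi'(\theta)\to S$ as $n\to\infty$ and $\theta\to0$ jointly. For large $n$, $\psi$ has a unique zero $\theta_n$, and*

$$\theta_n=O(h^2+\lambda),\qquad\ell^T\theta_n=h^2B_1+\lambda B_2+o(h^2+\lambda).$$

*Proof.* See Appendix B. □

Define the asymptotic conditional bias by $\mathrm{Bias}_n=\ell^T\theta_n$ when $\psi$ is defined and has a unique zero, and by $0$ otherwise. It depends on $X$ alone. Convergence in distribution given $X$ will mean that the conditional distribution function converges uniformly, in probability. This implies unconditional convergence.

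**Theorem 1.** *Under Assumptions 1 to 5,*

$$\mathrm{Bias}_n=h^2B_1+\lambda B_2+o_p(h^2+\lambda),\tag{8}$$

*and, given $X$,*

$$\sqrt{nh^p}\,\big[\hat g(x)-g(x)-\mathrm{Bias}_n\big]\xrightarrow{d}\mathcal N(0,V).\tag{9}$$

*If also $\sqrt{nh^p}(h^2+\lambda)=O(1)$, then, given $X$,*

$$\sqrt{nh^p}\,\big[\hat g(x)-g(x)-h^2B_1-\lambda B_2\big]\xrightarrow{d}\mathcal N(0,V).\tag{10}$$

*Proof.* See Appendix B. □

Theorem 1 is the corrected form of HL's Theorem 2. As in HL, its bias and variance are those of the leading approximation to $\hat g(x)$. The next result goes further and treats the exact moments.

**Theorem 2.** *Under Assumptions 1 to 5, $\mathbb E[\hat g(x)^2\mid X]$ is finite with probability tending to one, and*

$$\mathbb E[\hat g(x)\mid X]-g(x)=\mathrm{Bias}_n+o_p\big((nh^p)^{-1/2}\big),\qquad \operatorname{Var}[\hat g(x)\mid X]=\frac{V}{nh^p}(1+o_p(1)).$$

*Proof.* See Appendix B. □

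**Remark 2.** The exact conditional bias therefore has the expansion (8) whenever $(nh^p)^{-1/2}=O(h^2+\lambda)$. For smaller bandwidths, we claim (8) only for the asymptotic bias. The usual rates $h\asymp n^{-1/(p+4)}$ and $\lambda=O(h^2)$ satisfy both this condition and the one for Equation (10).

## 3 Corrections to the Original Statement

HL state Equation (10) with no bandwidth restriction and with $B_2$ replaced by

$$B_2^{HL}=\sum_{d(\tilde x^d)=1}\frac{\sigma(x)f(\tilde x)[g(\tilde x)-g(x)]}{f(x)\sigma(\tilde x)}.$$

This is what Equation (3) becomes if $F$ is replaced by its tangent at $c_k$. The replacement is not valid, because the gap between two categories does not shrink with $n$. The two examples below satisfy all of HL's assumptions. In both, $X^c$ is uniform on $[-1,1]$, $X^d$ is an independent Bernoulli$(1/2)$ variable, $\sigma=1$, the errors are standard normal, and $x=(0,0)$.

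**Example 1 (the coefficient).** Let $g(X)=(X^c)^2+\Delta X^d$, $h=n^{-1/5}$, and $\lambda=n^{-2/5}$. Then $B_2^{HL}=\Delta$ and $\sqrt{nh}\,\lambda=1$. By Equation (10), HL's statistic converges to $\mathcal N(B_2-\Delta,V)$. Since $B_2$ is bounded in $\Delta$, the mean is nonzero for every $q$ once $\Delta$ is large. For $q=1$ it is nonzero for all $\Delta\ne0$, because $B_2=\int_0^\Delta e^{-y^2/2}dy$.

**Example 2 (the bandwidth).** Let $g(X)=|X^c|^3$, $\lambda=0$, and $h=n^{-1/8}$, so that both leading bias terms vanish. Here $r_i=h^3|Z_i|^3$. The proof of Proposition 2, with $|z|^3W$ added to the functions in Equation (7), gives $\mathrm{Bias}_n=h^3\int|z|^3w(z)\,dz+o_p(h^3)$. Since $\sqrt{nh}\,h^3\to\infty$, Equation (9) shows that HL's statistic diverges.

**Remark 3.** Two smaller adjustments concern notation. HL define $\nu_0$ as $\int w^2$, which must be read as $\int W^2$ when $p>1$. They also write the bias remainder as a factor $1+o_p(1)$. That form agrees with Equation (8) unless the leading terms vanish or cancel, and their own calculation ends with the additive form.

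**Remark 4.** When $\sqrt{nh^p}(h^2+\lambda)=O(1)$, Theorem 1 shows that HL's centering is valid if and only if $\sqrt{nh^p}\,\lambda(B_2-B_2^{HL})\to0$. This covers $\lambda=o((nh^p)^{-1/2})$ and the case without categorical covariates. Differences of distribution functions, as in Equation (3), also govern the categorical bias for a single quantile; compare Li and Racine (2008).

**Remark 5.** HL's Theorem 3, on cross-validated bandwidths, is a separate claim, and we do not prove it. It too would need to be restated. As defined in their appendix, the constants $A_1$ and $A_2$ in their Equation (17) contain the factor $\sum_kc_kf_\varepsilon(c_k)$, which is zero by symmetry. Their benchmark criterion is then $A_3\lambda^2+A_4/(nh^p)$, which has no minimizer in $h$.

## 4 Conclusions

At an interior point and with independent symmetric errors, the limit theory of the local CQR smoother follows from one exact identity for the mean score and one inequality tested at finitely many points. The argument needs only continuity of the design density and the scale function. It also shows that a neighboring category has a bounded effect on the leading bias, however far its mean lies from that of the target category.

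## Appendix A Lemmas

For vectors, $|\cdot|$ is the maximum norm and $|\cdot|_1$ is the sum norm. Let $\kappa>0$ be the smallest diagonal entry of $S$, and let $\mathcal E$ consist of the $m$ coordinate vectors of $\mathbb R^m$ and their negatives.

**Lemma 1.** *Under Assumptions 1 to 5, every subsequence of sample sizes has a further subsequence along which the design is almost surely regular.*

*Proof.* Each $\phi$ is bounded with compact support. The left side of Equation (7) has mean $\int\phi(z)f(x^c+hz,\tilde x^d)\,dz\to f(\tilde x)\int\phi$. Its variance is at most $N^{-1}\int\phi^2(z)f(x^c+hz,\tilde x^d)\,dz\to0$. So the finitely many limits hold in probability, and hence almost surely along a further subsequence. □

**Lemma 2.** *Let $G:\mathbb R^m\to\mathbb R^m$ and $\hat t\in\mathbb R^m$ satisfy $G(t)^T(\hat t-t)\le0$ for all $t$. If $t_0\in\mathbb R^m$, $\delta>0$, and*

$$|G(t_0+\delta e)-\delta Se|_1\le\kappa\delta/2\quad\text{for all }e\in\mathcal E,$$

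*then $|\hat t-t_0|\le2\delta$.*

*Proof.* Suppose $M=|\hat t-t_0|>2\delta$, and choose $e\in\mathcal E$ with $e^T(\hat t-t_0)=M$. The vector $\xi=\hat t-t_0-\delta e$ satisfies $e^T\xi>M/2$ and $|\xi|\le M$. Since $S$ is diagonal,

$$G(t_0+\delta e)^T\xi\ \ge\ \kappa\delta\,e^T\xi-\kappa\delta M/2\ >\ 0,$$

which contradicts the hypothesis at $t=t_0+\delta e$. □

## Appendix B Proofs

**Proof of Proposition 1.** Since $F(-y)=1-F(y)$ and $\tau_{q+1-k}=1-\tau_k$, Equation (4) gives $s_{q+1-k}=-s_k$. Hence $\sum_ks_k=0$, so $\hat g(x)-g(x)=\ell^T\hat\theta$. The same pairing gives $\sum_k[F(s_k/\sigma_i)-\tau_k]=0$ for each $i$. Therefore

$$\sum_{i,k}\omega_iz_{ik}\big[F(s_k/\sigma_i)-\tau_k\big]=0,$$

where the first $q$ coordinates vanish by Equation (4) and the last $p$ vanish on summing over $k$. Subtracting this from $\psi(\theta)=\sum_{i,k}\omega_iz_{ik}[F(y_{ik}(\theta))-\tau_k]$ gives Equation (6).

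The $(i,k)$ residual in Equation (2) is $\sigma_i\varepsilon_i+r_i-s_k-z_{ik}^T\theta$, and $1\{y\le t\}-\tau$ is a subgradient of $t\mapsto\rho_\tau(y-t)$. So $\Psi(\theta)$ is a subgradient of $L$ at $\theta$, and $\Psi(\theta)^T(\hat\theta-\theta)\le L(\hat\theta)-L(\theta)\le0$. □

Theorems 1 and 2 assert that certain functions of $X$ converge in probability. By Lemma 1, it suffices to prove the corresponding limits along a regular sequence of designs. We fix such a sequence, so that only the errors are random, and drop all observations with $\omega_i=0$. We take $n$ large, and $C$ denotes positive constants independent of $n$.

The $Z_i$ are now bounded, $\omega_i\le C/N$, and the categories other than $x^d$ have total weight $O(\lambda)$. Equation (7) gives

$$\sum_i\omega_i\to f(x),\quad\sum_i\omega_iZ_i\to0,\quad\sum_i\omega_iZ_iZ_i^T\to f(x)\mu_2I_p,\quad N\sum_i\omega_i^2\to f(x)\nu_0,\tag{11}$$

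and the same limits hold for sums over category $x^d$ alone.

**Proof of Proposition 2.** Uniformly within category $\tilde x^d$, we have $\sigma_i\to\sigma(\tilde x)>0$ and $r_i\to g(\tilde x)-g(x)$. The mixture distribution function in Equation (4) thus tends to the strictly increasing function $F(\cdot/\sigma(x))$, so $s_k\to\sigma(x)c_k$. It follows that, as $n\to\infty$ and $\theta\to0$, all $y_{ik}(\theta)$ stay bounded and $y_{ik}(\theta)\to c_k$ uniformly in category $x^d$. By Equation (11),

$$\psi'(\theta)=\sum_{i,k}\omega_iz_{ik}z_{ik}^T\frac{f_\varepsilon(y_{ik}(\theta))}{\sigma_i}\to S.\tag{12}$$

Next set $\theta=0$ in Equation (6). In category $x^d$, use the mean value theorem and the uniform expansion $r_i=\frac12h^2Z_i^Tg''(x)Z_i+o(h^2)$. In any other category the bracket converges uniformly, and the total weight is $\lambda^{d(\tilde x^d)}(f(\tilde x)+o(1))$. Hence $\psi(0)=O(h^2+\lambda)$ and, for $k\le q$,

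$$-\psi_k(0)=S_{kk}h^2B_1+\lambda\sum_{d(\tilde x^d)=1}f(\tilde x)\left[F\Big(\frac{\sigma(x)c_k}{\sigma(\tilde x)}\Big)-F\Big(\frac{\sigma(x)c_k+g(x)-g(\tilde x)}{\sigma(\tilde x)}\Big)\right]+o(h^2+\lambda).$$

Pairing $k$ with $q+1-k$ shows that $\sum_k[F(\sigma(x)c_k/\sigma(\tilde x))-\tau_k]/f_\varepsilon(c_k)=0$. Dividing by $S_{kk}$ and averaging over $k$ therefore gives

$$-\ell^TS^{-1}\psi(0)=h^2B_1+\lambda B_2+o(h^2+\lambda).\tag{13}$$

By Equation (12), the map $\theta\mapsto\theta-S^{-1}\psi(\theta)$ has Lipschitz constant $o(1)$ on the ball $|\theta|\le2|S^{-1}\psi(0)|$. It is thus a contraction of that ball into itself. Its fixed point $\theta_n$ is a zero of $\psi$ and satisfies $\theta_n=-S^{-1}\psi(0)+o(|\psi(0)|)$. With Equation (13), this gives both expansions. Finally, since $f_\varepsilon>0$, the matrix $\psi'$ is positive definite everywhere once it is so at $0$. The zero is therefore unique. □

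**Proof of Theorem 1.** Proposition 2 gives Equation (8), and Equation (10) follows from Equations (8) and (9). To prove Equation (9), put

$$\hat t=\sqrt N(\hat\theta-\theta_n),\qquad G(t)=\sqrt N\,\Psi(\theta_n+t/\sqrt N),\qquad T=-S^{-1}G(0).$$

The left side of Equation (9) is $\ell^T\hat t$. By Equation (5), $G(t)^T(\hat t-t)\le0$ for all $t$. The vector $T$ has mean zero and, by Equation (11), bounded variance.

*Step 1: the score at a fixed point.* Fix $t$. Since $\psi(\theta_n)=0$, Equation (12) gives $\mathbb E[G(t)-G(0)]\to St$. The difference $G(t)-G(0)$ is a sum of independent vectors. The $i$th is bounded by $C\sqrt N\omega_i$, and it vanishes unless $\varepsilon_i$ falls in one of $q$ intervals of length $O(N^{-1/2})$ within a fixed bounded set. Each coordinate therefore has variance $O(N^{-1/2})\cdot N\sum_i\omega_i^2\to0$. By Chebyshev's inequality,

$$D(t):=G(t)-S(t-T)\xrightarrow{p}0.$$

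*Step 2: locating the minimizer.* Fix $\delta,M>0$. Round $T$ to a nearest point $t_0$ of a fixed lattice, fine enough that $|S(t_0-T)|_1\le\kappa\delta/4$ always holds. Then $|t_0-T|\le\delta$ and

$$G(t_0+\delta e)-\delta Se=S(t_0-T)+D(t_0+\delta e),\qquad e\in\mathcal E.$$

When $|T|\le M$, the points $t_0+\delta e$ lie in a finite nonrandom set $\mathcal T$ that does not depend on $n$. Lemma 2 yields

$$P(|\hat t-T|>3\delta)\le P(|T|>M)+\sum_{t\in\mathcal T}P\big(|D(t)|_1>\kappa\delta/4\big).$$

Letting $n\to\infty$ and then $M\to\infty$ shows that $\hat t-T\xrightarrow{p}0$.

*Step 3: the normal limit.* Since $\psi(\theta_n)=0$,

$$\ell^TT=-\frac{\sigma(x)}{f(x)}\sum_i\sqrt N\omega_i\cdot\frac1q\sum_k\frac{1\{\varepsilon_i\le y_{ik}(\theta_n)\}-F(y_{ik}(\theta_n))}{f_\varepsilon(c_k)}.$$

The summands over $i$ are independent, centered, and bounded by $C/\sqrt N$. In category $x^d$, the covariance of the $k$th and $k'$th indicators tends uniformly to $\tau_k\wedge\tau_{k'}-\tau_k\tau_{k'}$. The other categories contribute $O(\lambda)$ to the variance. By Equation (11), $\operatorname{Var}(\ell^TT)\to V$. The Lindeberg theorem gives $\ell^TT\xrightarrow{d}\mathcal N(0,V)$, and Step 2 transfers this limit to $\ell^T\hat t$. □

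**Proof of Theorem 2.** By Equation (9), it suffices to show that $|\hat t|^2$ is uniformly integrable for large $n$. We use the inequality of Hoeffding (1963): for independent $\zeta_i$ with $|\zeta_i|\le\alpha_i$ and for $y>0$,

$$P\Big(\Big|\sum_i(\zeta_i-\mathbb E\zeta_i)\Big|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2\sum_i\alpha_i^2}\Big).$$

By Equation (12), there is a fixed $\delta_0>0$ such that $|\mathbb EG(\delta e)-\delta Se|_1\le\kappa\delta/4$ for $e\in\mathcal E$ and $0<\delta\le\delta_0\sqrt N$. Apply Hoeffding's inequality to each coordinate of $G(\delta e)$, with $\alpha_i=C\sqrt N\omega_i$ and $y=\kappa\delta/(4m)$. Lemma 2 with $t_0=0$ then gives

$$P(|\hat t|>2\delta)\le C\exp(-\delta^2/C),\qquad0<\delta\le\delta_0\sqrt N.$$

Let $A=\{|\hat t|>2\delta_0\sqrt N\}$. Then $|\hat t|^21_{A^c}$ is uniformly integrable, and $P(A)\le C\exp(-N/C)$.

On $A$ a crude bound suffices. The $z_{ik}$ are bounded, and $\sum_{i,k}\omega_iz_{ik}z_{ik}^T$ has a positive definite limit. Hence

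$$|\hat\theta|^2\le C\sum_{i,k}\omega_i(z_{ik}^T\hat\theta)^2\le C|\hat\theta|\sum_{i,k}\omega_i|z_{ik}^T\hat\theta|.$$

Since $\tau_1|y|\le\rho_{\tau_k}(y)\le|y|$ and $L(\hat\theta)\le L(0)$, the triangle inequality gives

$$|\hat\theta|\le C\big[L(\hat\theta)+L(0)\big]\le C\Big(1+\sum_i\omega_i|\varepsilon_i|\Big)\le C(N+U),$$

where $U=\sum_i\omega_i|\varepsilon_i|1\{|\varepsilon_i|>N\}$. As $\mathbb E\varepsilon_1^2=1$, we have $\mathbb EU\le C/N$ and $\operatorname{Var}U\le(C/N)\,\mathbb E[\varepsilon_1^21\{|\varepsilon_1|>N\}]=o(1/N)$. Thus

$$\mathbb E\big[|\hat t|^21_A\big]\le C\big(N^3P(A)+N\,\mathbb EU^2\big)\to0.$$

This proves uniform integrability. Hence $\mathbb E(\ell^T\hat t)\to0$ and $\operatorname{Var}(\ell^T\hat t)\to V$, which are the two claims. □
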